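# Convex Solution Sets of Polyhedral Strong Vector Quasi-Equilibrium Problems and Their Painlevé-Kuratowski Limits

Claude

*Autonomous unpublished manuscript*

**Abstract :** We consider generalized strong vector quasi-equilibrium problems on a polytope $A\subset\mathbb R^d$, $d\ge2$, with polyhedral constraint mappings, an affine operator and a constant polyhedral cone. The numbers of criteria and parameters are not prescribed. We show that a convex body in the interior of $A$ is the solution set of such a problem if and only if it is semialgebraic and the positively curved part of its boundary is piecewise unirational. It is a Painlevé-Kuratowski limit of solution sets of such problems of bounded size if and only if the same holds with "uniruled" in place of "unirational". The two classes of bodies agree for $d=2$ and differ for every $d\ge3$. A body bounded by a nonsingular projective hypersurface of degree $k$ is such a limit exactly when $k\le d$.

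**Keywords :** strong vector quasi-equilibrium problem; Painlevé-Kuratowski convergence; polyhedral data; unirational variety; uniruled variety

**2020 Mathematics Subject Classification :** 49J53; 90C31; 14P10; 14M20

## 1 Introduction

Fu and Wang [9] studied strong vector quasi-equilibrium problems with a domination structure. In [4], Bantaojai and Wangkeeree considered the version with a moving constraint set, in which every feasible point $y$ must be answered by a parameter $t$ that may depend on $y$. They studied upper Painlevé-Kuratowski convergence of the solution sets under continuous convergence of the data, and lower convergence under a gap function hypothesis $(H_g)$. See [3] for related results.

When lower convergence fails, the perturbed solution sets may converge to a proper subset of the solution set of the limit problem. This suggests a question: *is that subset at least the solution set of another problem of the same kind?* We ask this for polyhedral data. It requires us to find out first which sets are solution sets.

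As for the shape of solution sets, Huong, Yao and Yen [12] used semialgebraicity to study polynomial vector variational inequalities. In [2], Alefeld, Kreinovich and Mayer obtained semialgebraic sets as projections of solution sets of interval linear systems with dependent coefficients. Linear conditions of the form "for all, there exists" also define the plenary hulls of Sweetser [19] and the adjustable robust programs treated by elimination in [20]. We know of no earlier characterization of the convex bodies defined by such conditions in a given dimension, or of their limits.

For a constant polyhedral cone and for convex bodies in the interior of the underlying polytope, we give both characterizations. Solution sets correspond to unirational boundaries, and each of them is also the solution set of a stable problem (Theorem 3.6). Limits of bounded size correspond to uniruled boundaries (Theorem 4.2). So the answer to the question is yes in the plane and no in every higher dimension.

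Several ideas are borrowed. The duality between boundaries and extreme points of semialgebraic convex bodies was developed by Sinn [18]. That degenerations produce ruled varieties goes back to Abhyankar [1] and Matsusaka [16], and our converse construction is a form of deformation to the normal cone. We also use an argument of Gromov [10] on blow-ups and a theorem of Kollár [14] on real rational curves.

Section 2 contains the definitions and auxiliary facts. Section 3 deals with solution sets. Section 4 deals with their limits, and ends with examples and a remark on $(H_g)$.

## 2 Preliminaries

Throughout, $d\ge2$, $p=d-1$, $I=[-1,1]^p$, and $A\subset\mathbb R^d$ is a polytope with nonempty interior. A *convex body* is a compact convex set with nonempty interior. We write $a_\pm=\max\{\pm a,0\}$.

Let $K:A\to2^A$ and $T:A\to2^{\mathbb R^r}$ have nonempty values. For a single-valued $f$ and a constant cone $P\subset\mathbb R^m$, the problem of [4] reads

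$$\text{(GSVQEP)}\qquad\text{find }x\in K(x)\text{ such that }\ \forall y\in K(x)\ \ \exists t\in T(x):\ f(t,x,y)\in P.$$

Its solution set is denoted by $S(T,K,f)$, and $\tilde K=\{x\in A: x\in K(x)\}$. A solution is *uniform* if one $t$ serves all $y$. If $P=\{z:\Lambda z\ge0\}$ is polyhedral, we may replace $f$ by $\Lambda f$. We therefore take $P=\mathbb R^m_+$.

**Definition 2.1.** The problem is *polyhedral* if the graphs of $K$ and $T$ are convex polytopes and
$$f(t,x,y)=F(t,x)(y-x),$$
where $F:\mathbb R^r\times\mathbb R^d\to\mathbb R^{m\times d}$ is jointly affine. Its *format* consists of $r$, $m$ and the numbers of linear inequalities describing the two graphs. Its *size* is the sum of these numbers.

The uniform solutions of a polyhedral problem are described by finitely many linear conditions. Indeed, on each relatively open face of $\tilde K$ the cone $\mathbb R_+(K(x)-x)$ is constant and finitely generated, so there they form a projection of the solution set of a finite linear system. For $m=1$, every solution is uniform by the minimax theorem. For vector problems, curvature appears.

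**Example 2.2.** Identify $\mathbb R^2$ with $\mathbb C$. Let $K\equiv A=[-2,2]^2$, $T\equiv[-1,1]^2$ and $f=(w,-w)\in\mathbb R^4$, where $w=tv-x\bar v$ and $v=y-x$. For $v\neq0$, the only possible answer is $t=x\bar v/v$. Hence the solution set is the unit disc, and the only uniform solution is $0$.

Painlevé-Kuratowski convergence, written $\xrightarrow{P.K.}$, and continuous convergence are understood as in [4, 17].

**Definition 2.3.** A polyhedral problem is *stable* if $S(T_n,K_n,f_n)\xrightarrow{P.K.}S(T,K,f)$ whenever

(i) $f_n(t,x,y)=F_n(t,x)(y-x)$, the values of $K_n$ are convex subsets of $A$, and the values of $T_n$ lie in a common compact set;

(ii) $T_n,K_n,F_n$ converge continuously to $T,K,F$.

These perturbed problems need not be polyhedral.

A *rational map* $\varphi=a/b:\mathbb R^k\dashrightarrow\mathbb R^d$ is a real polynomial map divided by a real polynomial. Images and preimages refer only to points where $b\ne0$. A set is *negligible* if it lies in a semialgebraic set of dimension less than $p$.

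**Definition 2.4.** A semialgebraic set $M\subset\mathbb R^d$ is said to be

(i) *piecewise unirational* if, up to a negligible set, it is covered by finitely many images $\varphi_i(\mathbb R^p)$ of rational maps;

(ii) *piecewise uniruled* if, up to a negligible set, it is covered by finitely many images $\varphi_i(W_i\times\mathbb R)$ of rational maps, where each $W_i\subset\mathbb R^{k_i}$ is semialgebraic of dimension at most $p-1$.

For a convex body $C$, let $\partial_+C$ be the set of boundary points near which $\partial C$ is a $C^2$ hypersurface with nonzero Gauss curvature. If $0\in\operatorname{int}C$, we put
$$\|a\|=\max_{x\in C}\langle a,x\rangle,\qquad C^\circ=\{a:\|a\|\le1\}.$$
The function $\|\cdot\|$ is sublinear and Lipschitz, but need not be symmetric. The set of extreme points of $C^\circ$ is $\operatorname{ext}C^\circ$.

We use quantifier elimination, semialgebraic choice and semialgebraic dimension theory freely [5]. We also need the following three results.

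**(F1)** ([5, Theorem 2.7.2]) An open semialgebraic subset of $\mathbb R^k$ is a finite union of sets $\{h_1>0,\dots,h_s>0\}$ with polynomials $h_j$.

**(F2)** ([15]) A Hausdorff limit of members of a semialgebraic family of compact subsets of a bounded set is semialgebraic.

**(F3)** ([11]) Let $X_0$ be a smooth projective variety and $\Phi:X_0\dashrightarrow\mathbb P^d$ a rational map that is regular outside a proper closed subset $\Delta_0$, all defined over $\mathbb R$. There is a composition $\pi:X\to X_0$ of blow-ups with smooth centers defined over $\mathbb R$ such that $\pi$ is an isomorphism over $X_0\setminus\Delta_0$, $\Phi\circ\pi$ is a morphism, and $\pi^{-1}(\Delta_0)$ is a simple normal crossing divisor.

**Lemma 2.5.** *A semialgebraic set $W\subset\mathbb R^k$ of dimension at most $p-1$ is a finite union of sets $\psi(W')$ of the following kind: $W'\subset\mathbb R^p$ is semialgebraic, $\psi$ is a rational map defined on $W'$, and some polynomial $h$ satisfies $h=0$ and $\nabla h\ne0$ on $W'$.*

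*Proof.* Let $V$ be an irreducible component of the Zariski closure of $W$. By the primitive element theorem, the field $\mathbb R(V)$ is generated by $p$ elements. Hence there are rational maps $\chi:\mathbb R^k\dashrightarrow\mathbb R^p$ and $\psi$ with $\psi\circ\chi=\mathrm{id}$ on $V\setminus V'$, for a proper subvariety $V'$. Take $W'=\chi((W\cap V)\setminus V')$, and treat $W\cap V'$ by induction on the dimension.

Since $\dim W'<p$, a nonzero polynomial vanishes on $W'$. At each point of $W'$, one of its partial derivatives, possibly of order zero, vanishes and has nonzero gradient. Split $W'$ accordingly. □

**Lemma 2.6.** *Let $C$ be a semialgebraic convex body with $0\in\operatorname{int}C$. Then $\partial_+C$ is piecewise unirational, or piecewise uniruled, if and only if $\operatorname{ext}C^\circ$ has the same property.*

*Proof.* Clearly $\partial_+C^\circ\subset\operatorname{ext}C^\circ$. We claim that the difference is negligible. Otherwise it contains a smooth open piece of $\partial C^\circ$ on which the Gauss map has constant rank less than $p$. The fibre through a point $a$ of this piece is a manifold of positive dimension. Near $a$, it coincides with the intersection of $C^\circ$ and its tangent hyperplane at $a$. So $a$ is a relative interior point of this convex set and is not extreme, a contradiction.

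Let $n(x)$ be the outer normal of $C$. By polarity, $\gamma(x)=n(x)/\langle n(x),x\rangle$ is a semialgebraic bijection from $\partial_+C$ onto $\partial_+C^\circ$, whose inverse is the corresponding map for $C^\circ$. If $H\neq0$ is a squarefree polynomial vanishing on $\partial C$, then $\gamma(x)=\nabla H(x)/\langle\nabla H(x),x\rangle$ outside the negligible set where $\nabla H=0$. Likewise, $\gamma^{-1}$ is rational outside a negligible set. Composing with these maps transfers the coverings of Definition 2.4 in both directions. □

The next lemma is due to Gromov [10, p. 885]; see also [6] and [7, Proposition 2.6]. We recall the argument, since we need it over $\mathbb R$.

**Lemma 2.7.** *Let $X$ be obtained from $\mathbb P^p$ by blow-ups with smooth centers defined over $\mathbb R$. Every real point of $X$ has a Zariski neighborhood that is isomorphic over $\mathbb R$ to an open subset of the affine space $\mathbb A^p$.*

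*Proof.* By induction, it suffices to consider the blow-up of an open subset of $\mathbb A^p$ along a smooth $Y$ of dimension $e\le p-2$, at a point given by $y\in Y(\mathbb R)$ and a real direction $n\notin T_yY$. A general real linear projection $(u',u'')\mapsto u'\in\mathbb A^{e+1}$ is injective on $T_yY\oplus\mathbb Rn$. It also maps $Y$, Zariski locally at $y$, isomorphically onto a smooth hypersurface $h(u')=0$. So near $y$ the ideal of $Y$ is generated by $h(u')$ and the components of $u''-\chi(u')$, with $\chi$ regular. Since $dh(n)\ne0$, our point lies in the chart $u''=\chi(u')+h(u')w$, whose coordinates are $(u',w)\in\mathbb A^p$. □

## 3 Main Results

In this section, we determine the convex bodies that are solution sets. We begin by eliminating $t$.

Fix a format. The polyhedral problems of this format are indexed by their coefficient vectors $\theta$, which form a semialgebraic set. Let $S_\theta$ and $\tilde K_\theta$ be the corresponding sets, and put
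$$C_\theta=\operatorname{cl}(S_\theta\cap\operatorname{int}\tilde K_\theta).$$

**Lemma 3.1.** *Each $C_\theta$ is convex. There are finitely many rational maps $\varphi_j(u,\theta)$, $u\in\mathbb R^p$, depending only on the format, such that whenever $0\in\operatorname{int}C_\theta$,*
$$C_\theta^\circ=\operatorname{cl}\operatorname{conv}(\{0\}\cup G_\theta)\quad\text{for some set }G_\theta\subset\bigcup_j\varphi_j(\mathbb R^p,\theta).$$

*Proof.* Put $y=x$ in an inequality describing the graph of $K$. On $\operatorname{int}\tilde K_\theta$, the result is either always an equality or always strict. So the cone $V=\mathbb R_+(K(x)-x)$ does not depend on $x\in\operatorname{int}\tilde K_\theta$. Such an $x$ is a solution if and only if, for every $v\in V$ with $|v|_\infty=1$, the system
$$t\in T(x),\qquad F(t,x)v\ge0$$
is solvable. This system has the form $M(v,\theta)t\le c(v,\theta,x)$, where the entries are polynomials and $c$ is affine in $x$.

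By the Farkas lemma, it is solvable if and only if $\langle\nu,c\rangle\ge0$ for a generator $\nu$ of each extreme ray of $\{\nu\ge0:\nu^TM=0\}$. By Cramer's rule, these generators can be chosen with entries equal to $0$, $1$ or signed minors of $M$. They are thus values of finitely many polynomial maps of $(v,\theta)$.

Parametrize each facet of the cube $|v|_\infty\le1$ by $u\in I$, and add the inequalities of $\tilde K_\theta$. We obtain a closed convex set $C'\subset\tilde K_\theta$ that agrees with $S_\theta$ on $\operatorname{int}\tilde K_\theta$ and is defined by some of the inequalities
$$\langle a_j(u,\theta),x\rangle\le b_j(u,\theta),\qquad u\in I.$$
Here $(a_j,b_j)$ runs through a fixed finite list of polynomial maps. If $C_\theta\ne\emptyset$, then $C_\theta=C'$. If $0\in\operatorname{int}C_\theta$, each defining inequality is either $0\le0$ or has $b_j>0$. The bipolar theorem gives the assertion with $\varphi_j=a_j/b_j$. □

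The next lemma turns polynomial dependence on $p$ variables into a polyhedral problem. The parameter $\lambda$ will be used in Section 4.

**Lemma 3.2.** *Let $\Pi\subset\operatorname{int}A$ be a polytope with $0\in\operatorname{int}\Pi$. Let $q_l(u,\lambda,x,\sigma)$ be finitely many polynomials on $\mathbb R^p\times\mathbb R^2\times\mathbb R^d\times\mathbb R^k$ that are affine in $(x,\sigma)$. For $\lambda\in[-1,1]^2$, put*
$$Q(\lambda)=\{x\in\Pi:\ \forall u\in I\ \ \exists\sigma\in[0,1]^k\ \ \forall l:\ q_l(u,\lambda,x,\sigma)\ge0\},$$
*and suppose that these sets are not all empty. Then there are a polytope $T$ and affine operators $F_\lambda$, depending affinely on $\lambda$, with the following properties.*

*(i) $S(T,A,f_\lambda)=Q(\lambda)$, where $f_\lambda(t,x,y)=F_\lambda(t,x)(y-x)$.*

*(ii) None of these problems has a uniform solution.*

*(iii) If, for every $u\in I$, some $\sigma\in[0,1]^k$ makes all $q_l(u,\lambda,0,\sigma)$ positive, then*
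$$\forall v\ne0\ \ \exists t\in T:\quad F_\lambda(t,0)v\in\operatorname{int}P.\tag{3.1}$$

*Proof.* Put $\omega=(u,\lambda)$ and write, with $N\ge1$,
$$q_l=\sum_{|\alpha|\le N}\omega^\alpha\langle c_{l\alpha},(1,x,\sigma)\rangle .$$
Choose $\rho\ge1$ with $A\subset[-\rho,\rho]^d$, and $R\ge(N+1)\max_l\sum_\alpha|c_{l\alpha}|_1$.

The variable $t$ consists of vectors $s_\alpha\in[-\rho,\rho]^{1+d+k}$ for $|\alpha|\le N$, a number $\eta\ge0$, a vector $w\in\mathbb R^d$, and numbers $\kappa_i^\pm\in[0,1]$ for $i\le p$. Let $T$ be the polytope given by the following conditions:
$$s_0=(1,z,\sigma),\qquad\sigma\in[0,1]^k,\qquad z+\eta[-1,1]^d\subset\Pi,$$
$$|w|_1\le\eta,\qquad\sum_\alpha\langle c_{l\alpha},s_\alpha\rangle\ge R\eta\quad\text{for all }l.$$

Put $\ell_j(v)=v_j$ for $j\le p$, and $\ell_{p+i}(v)=\lambda_iv_d$ for $i=1,2$. For each $\alpha\ne0$, fix an index $j$ with $\alpha_j>0$ and let $\beta=\alpha-e_j$. Consider the inequalities
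$$|v_i(z-x)|_\infty\le\langle w,v\rangle\qquad(1\le i\le d),\tag{3.2}$$
$$|v_ds_\alpha-\ell_j(v)s_\beta|_\infty\le\langle w,v\rangle+\rho\sum_{i\le p,\,\pm}\kappa_i^\pm(\pm v_i-v_d)\qquad(\alpha\ne0).\tag{3.3}$$
Write them coordinatewise, with both signs on the left. They become finitely many homogeneous linear inequalities in $v$ whose coefficients are affine in $(t,x)$. We take this system to be $F_\lambda(t,x)v\ge0$.

(i) Let $x$ be a solution. Applying (3.2) to any $y\in A\setminus\{x\}$ gives $|z-x|_\infty\le\eta$. Hence $x\in\Pi\subset\operatorname{int}A$, and by homogeneity every $v\in\mathbb R^d$ has an answer $t$.

Take $v=(u,1)$ with $u\in I$. The right sides of (3.2) and (3.3) are then at most $\eta$. So $|s_0-(1,x,\sigma)|_\infty\le\eta$ and $|s_\alpha-\omega_js_\beta|_\infty\le\eta$. By induction,
$$|s_\alpha-\omega^\alpha(1,x,\sigma)|_\infty\le(|\alpha|+1)\eta .$$
Therefore $q_l\ge\sum_\alpha\langle c_{l\alpha},s_\alpha\rangle-R\eta\ge0$, and $x\in Q(\lambda)$.

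Conversely, let $x\in Q(\lambda)$ and $v\in\mathbb R^d$. Put $\mu=\sum_{i\le p,\pm}(\pm v_i-v_d)_+$. There is $u\in I$ with $|v_du_i-v_i|\le\mu$ for all $i\le p$. Indeed, if $v_d>0$, take the point of $I$ nearest to $(v_i/v_d)_{i\le p}$, and otherwise take $u=0$. Choose $\sigma$ for this $u$. Set $s_\alpha=\omega^\alpha(1,x,\sigma)$, $\eta=0$ and $w=0$. Let $\kappa_i^\pm$ be $1$ if $\pm v_i>v_d$, and $0$ otherwise.

Then $t\in T$; in particular, $T\neq\emptyset$. The left side of (3.2) is zero. The left side of (3.3) is at most $\rho\mu$, which equals the right side. Thus $x$ is a solution.

(ii) A uniform solution lies in $\operatorname{int}A$, so $F_\lambda(t,x)=0$ for some $t\in T$. Subtracting the two signs in (3.3) for $\alpha=e_1$ gives $v_ds_{e_1}=v_1s_0$ for all $v$. This is impossible, since $s_0\ne0$.

(iii) Repeat the construction in (i) with $x=0$ and with $\sigma$ making all $q_l$ positive. We may now take a small $\eta>0$, and $w$ with $|w|_1=\eta$ and $\langle w,v\rangle=\eta|v|_\infty$. All the inequalities (3.2) and (3.3) become strict. □

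**Lemma 3.3.** *Consider a polyhedral problem with $K\equiv A$ and constant $T$. Suppose that its solution set is a convex body $C\subset\operatorname{int}A$ with $0\in\operatorname{int}C$, and that $F$ satisfies (3.1). Then the problem is stable.*

*Proof.* Let $S_n$ be the perturbed solution sets. Suppose that $x_n\in S_n$ and $x_n\to x$ along a subsequence. Given $y\in A$, choose $y_n\in K_n(x_n)$ with $y_n\to y$, and answers $t_n\in T_n(x_n)$. Any cluster point $t$ of $(t_n)$ lies in $T$ and satisfies $F(t,x)(y-x)\ge0$. Hence $\limsup S_n\subset C$.

Now let $x\in\operatorname{int}C$, and write $x=\tau x'$ with $x'\in C$ and $0\le\tau<1$. For $v\neq0$, combine an answer at $x'$ and an answer from (3.1), with weights $\tau$ and $1-\tau$. This gives $t\in T$ with $F(t,x)v\in\operatorname{int}P$.

By convexity, $x\in K_n(x)$ for large $n$. If $x\notin S_n$ along a subsequence, there are unit vectors $v_n$ that have no answer in $T_n(x)$. We may assume $v_n\to v$. Take $t$ as above, and $t_n\in T_n(x)$ with $t_n\to t$. Then $F_n(t_n,x)v_n\in P$ for large $n$, a contradiction. Since $\liminf S_n$ is closed, it contains $C$. □

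Negligible sets of extreme points cannot be ignored when we describe $C$ by inequalities. The following lemma recovers them as limits.

**Lemma 3.4.** *Let $C$ be a semialgebraic convex body with $0\in\operatorname{int}C$, and let $\operatorname{ext}C^\circ$ be piecewise unirational. Then there are finitely many rational maps $\varphi_i:\mathbb R^p\dashrightarrow\mathbb R^d$ such that*
$$\operatorname{ext}C^\circ\subset\bigcup_i\operatorname{cl}\varphi_i(U_i),\qquad U_i=\operatorname{int}\varphi_i^{-1}(C^\circ).$$

*Proof.* Start with the maps of Definition 2.4. The sets $\varphi_i^{-1}(C^\circ)\setminus U_i$ have dimension less than $p$. Hence so does $W=\operatorname{ext}C^\circ\setminus\bigcup_i\varphi_i(U_i)$.

Apply Lemma 2.5 to $W$, and let $L$ be a Lipschitz constant of $\|\cdot\|$. For each resulting triple $(W',\psi,h)$, add the rational map
$$\varphi=\Big(1-L\,\frac{1+|\psi'\nabla h|^2}{|\nabla h|^2}\,h\Big)\psi,$$
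where $\psi'$ is the Jacobian matrix and $|\cdot|$ is the Euclidean norm. Let $w\in W'$ and $c=|\psi'(w)\nabla h(w)|$. Then $\varphi(w)=\psi(w)$ and $\|\psi(w)\|=1$. For small $s>0$,
$$\|\varphi(w+s\nabla h(w))\|\le\big(1-sL(1+c^2)+o(s)\big)\big(1+sLc+o(s)\big)<1 .$$
So $w+s\nabla h(w)$ lies in $U=\operatorname{int}\varphi^{-1}(C^\circ)$, and $\psi(w)\in\operatorname{cl}\varphi(U)$. □

To obtain (3.1), we need parametrizations whose denominators do not vanish.

**Lemma 3.5.** *Let $C$ be a convex body with $0\in\operatorname{int}C$. Let $\varphi$ be a rational map defined on an open semialgebraic set $U\subset\mathbb R^p$, with $\varphi(U)\subset C^\circ$. Then $\operatorname{cl}\varphi(U)$ is covered by finitely many sets*
$$\psi(\{u\in I:h_1(u)\ge0,\dots,h_s(u)\ge0\}),$$
*where the $h_j$ are polynomials, $\psi$ is a rational map whose denominator is positive on $I$, and*
$$\|\psi(u)\|\le1+\sum_j(h_j(u))_-\qquad\text{for all }u\in I.\tag{3.4}$$

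*Proof.* Describe $U$ by sign conditions on nonzero polynomials. Let $\Delta_0\subset\mathbb P^p$ be the union of their zero sets, the zero set of the denominator of $\varphi$, and the hyperplane at infinity. Apply (F3), and put $\Psi=\varphi\circ\pi$ and $\Delta=\pi^{-1}(\Delta_0)$.

The set $\pi^{-1}(U\setminus\Delta_0)$ is a union of connected components of $X(\mathbb R)\setminus\Delta$. Its Euclidean closure $Y$ is compact, and $\Psi(Y)=\operatorname{cl}\varphi(U)\subset C^\circ$.

Fix $\xi\in Y$. By Lemma 2.7, we may identify a Zariski neighborhood of $\xi$ with an open subset of $\mathbb A^p$, with $\xi=0$. Since $\Psi(\xi)\in\mathbb R^d$, the map $\Psi$ is given near $0$ by a rational map $\psi$ with positive denominator. Near $0$, the divisor $\Delta$ is given by $h_1\cdots h_s=0$, where $s\geq 0$ and the polynomials $h_j$ vanish at $0$ and have independent gradients there.

Complete the $h_j$ to local analytic coordinates. In a small coordinate box $B$, the set $Y$ is a union of orthants $\{\pm h_1\ge0,\dots,\pm h_s\ge0\}$. Consider one of them, and absorb the signs into the $h_j$. Replacing the negative coordinates $h_j(u)$ by zero moves $u\in B$ into this orthant, through a distance at most a constant times $\sum_j(h_j(u))_-$. Moreover, $\psi$ is Lipschitz on $B$ and $\|\psi\|\le1$ on the orthant. So (3.4) holds on $B$ after multiplying the $h_j$ by a large constant.

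Take a cube in $B$ centered at $0$ and rescale it to $I$. Finitely many such cubes cover $Y$, which proves the lemma. □

**Theorem 3.6.** *For a convex body $C\subset\operatorname{int}A$, the following statements are equivalent.*

*(i) $C$ is the solution set of a polyhedral problem.*

*(ii) $C$ is the solution set of a stable polyhedral problem with $K\equiv A$ and constant $T$.*

*(iii) $C$ is semialgebraic and $\partial_+C$ is piecewise unirational.*

*Proof.* After a translation, $0\in\operatorname{int}C$. Clearly (ii) implies (i).

Suppose that $C=S_\theta$. Then $C$ is semialgebraic by quantifier elimination, and $C_\theta=C$. By Lemma 3.1 and Milman's converse of the Krein-Milman theorem, $\operatorname{ext}C^\circ$ lies in the closure of $\bigcup_j\varphi_j(\mathbb R^p,\theta)$. This union is semialgebraic of dimension at most $p$, so taking its closure adds only a negligible set. Lemma 2.6 gives (iii).

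Suppose that (iii) holds. Lemmas 2.6, 3.4 and 3.5 give finitely many maps $\psi_i=a_i/b_i$ and polynomials $h_{ij}$ satisfying (3.4), such that $b_i>0$ on $I$ and the sets $\psi_i(\{u\in I:h_{ij}(u)\ge0\ \forall j\})$ cover $\operatorname{ext}C^\circ$. Choose a polytope $\Pi$ with $C\subset\Pi\subset\operatorname{int}A$. Then
$$C=\Big\{x\in\Pi:\ \langle\psi_i(u),x\rangle\le1+\sum_j(h_{ij}(u))_-\ \text{ for all }i\text{ and all }u\in I\Big\}.$$
Indeed, these inequalities hold on $C$ by (3.4), and they include $\langle a,x\rangle\le1$ for every $a\in\operatorname{ext}C^\circ$.

Thus $C$ is the set $Q$ of Lemma 3.2 for the polynomials
$$q_i=b_i(u)\Big(1-\sum_j\sigma_{ij}h_{ij}(u)\Big)-\langle a_i(u),x\rangle .$$
At $x=0$ and $\sigma=0$, we have $q_i=b_i>0$. Lemmas 3.2 and 3.3 give (ii). □

## 4 Painlevé-Kuratowski limits of the solution sets

We first describe how rational images degenerate.

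**Lemma 4.1.** *Let $\varphi:\mathbb R^p\times\mathbb R^N\dashrightarrow\mathbb R^d$ be rational and let $\theta:(0,1)\to\mathbb R^N$ be semialgebraic. Then the semialgebraic set*
$$M=\limsup_{\varepsilon\to0^+}\varphi(\mathbb R^p,\theta(\varepsilon))$$
*is piecewise uniruled.*

*Proof.* For small $\varepsilon$, the points $(\varepsilon,\theta(\varepsilon))$ lie on one irreducible real algebraic curve. Let $\Gamma$ be its smooth projective model. The arc lifts to $\Gamma(\mathbb R)$ and converges to a real point $o$.

If the denominator of $\varphi$ vanishes identically on $\mathbb A^p\times\Gamma$, then $M$ is empty. Otherwise $\varphi$ induces a rational map $\Phi:\mathbb P^p\times\Gamma\dashrightarrow\mathbb P^d$. Apply (F3) with $\Delta_0$ equal to its indeterminacy locus. Let $\Psi=\Phi\circ\pi$, and let $X_o$ be the fibre of $X\to\Gamma$ over $o$. Real points at which $\Phi$ is regular lift to $X(\mathbb R)$, which is compact. Therefore
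$$M\subset\Psi(X_o(\mathbb R)).$$

Each irreducible component $Y$ of $X_o$ is a divisor of $X$. It is the strict transform of $\mathbb P^p\times\{o\}$ or of a component of an exceptional divisor. An exceptional divisor is the projectivization of a vector bundle of rank at least two on its center. In either case, $Y$ is birational over $\mathbb R$ to $W\times\mathbb A^1$ for an affine real variety $W$ of dimension $p-1$.

Discard the components that $\Psi$ maps into the hyperplane at infinity. On each remaining component, the affine coordinates of $\Psi$ are rational functions on $W\times\mathbb A^1$. The real points of a proper subvariety of $Y$ have negligible image. So, up to a negligible set, $\Psi(Y(\mathbb R))\cap\mathbb R^d$ lies in a rational image of $W(\mathbb R)\times\mathbb R$. □

**Theorem 4.2.** *For a convex body $C\subset\operatorname{int}A$, the following statements are equivalent.*

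*(i) There are polyhedral problems of bounded size with $S(T_n,K_n,f_n)\xrightarrow{P.K.}C$.*

*(ii) There are such problems in which $K_n\equiv A$, $T_n\equiv T$ is one fixed polytope, and the affine operators $F_n$ converge.*

*(iii) $C$ is semialgebraic and $\partial_+C$ is piecewise uniruled.*

*Proof.* Assume $0\in\operatorname{int}C$. Clearly (ii) implies (i).

(a) We prove that (i) implies (iii). Passing to a subsequence, we may assume that the problems have one format, with coefficient vectors $\theta_n$. The set $\tilde K_{\theta_n}\setminus\operatorname{int}\tilde K_{\theta_n}$ lies in a bounded number of hyperplanes meeting $A$, and we may assume that these hyperplanes converge. Every point of $C$ outside the limit hyperplanes belongs to $\liminf C_{\theta_n}$, and such points are dense in $C$. Also $\limsup C_{\theta_n}\subset C$. Hence $C_{\theta_n}\to C$ in the Hausdorff distance $d_H$. By (F2), $C$ is semialgebraic.

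The condition $d_H(C_\theta,C)<\varepsilon$ is therefore semialgebraic in $(\theta,\varepsilon)$, and it is solvable for each $\varepsilon>0$. Choose a semialgebraic solution $\theta(\varepsilon)$. For small $\varepsilon$ we have $0\in\operatorname{int}C_{\theta(\varepsilon)}$, and $C_{\theta(\varepsilon)}^\circ\to C^\circ$.

With the notation of Lemma 3.1, let $G=\limsup_{\varepsilon\to0^+}G_{\theta(\varepsilon)}$. Carathéodory's theorem and compactness give $C^\circ=\operatorname{conv}(\{0\}\cup G)$. Consequently,
$$\operatorname{ext}C^\circ\subset G\subset\bigcup_j\limsup_{\varepsilon\to0^+}\varphi_j(\mathbb R^p,\theta(\varepsilon)).$$
Lemmas 4.1 and 2.6 give (iii).

(b) We prove that (iii) implies (ii). By Lemma 2.6, $\operatorname{ext}C^\circ$ is piecewise uniruled. Its negligible remainder can be covered as well, by the map $(w,\tau)\mapsto w$. By Lemma 2.5, all of $\operatorname{ext}C^\circ$ is then covered by finitely many sets $\varphi(W\times\mathbb R)$, where $W\subset\mathbb R^p$ and some polynomial $h$ satisfies $h=0$, $\nabla h\ne0$ on $W$.

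For each of them, consider the rational map
$$(u,\varepsilon)\mapsto\varphi\big(u,h(u)/\varepsilon\big).$$
Let $\varphi$ be defined at $(w,\tau)\in W\times\mathbb R$. By the implicit function theorem, there are points $u_\varepsilon\to w$ with $h(u_\varepsilon)=\varepsilon\tau$. The values of the new map at $(u_\varepsilon,\varepsilon)$ tend to $\varphi(w,\tau)$.

To restrict $u$ to $I$, compose with the substitutions $u_j\mapsto1/u_j$ on all subsets of the coordinates. We obtain finitely many rational maps $\psi_i(u,\varepsilon)=a_i/b_i$ such that
$$\operatorname{ext}C^\circ\subset\liminf_{\varepsilon\to0^+}\ \bigcup_i\psi_i(I,\varepsilon).\tag{4.1}$$
Multiplying $a_i$ and $b_i$ by $b_i$, we may assume $b_i\ge0$.

Choose a polytope $\Pi$ with $C\subset\Pi\subset\operatorname{int}A$. Let $R$ bound all the functions $|b_i-\langle a_i,x\rangle|$ for $u\in I$, $|\varepsilon|\le1$ and $x\in\Pi$. The set
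$$U_i=\{(u,\varepsilon,\delta):b_i(u,\varepsilon)>0,\ \|\psi_i(u,\varepsilon)\|<1+\delta\}$$
is open and semialgebraic. By (F1), it is a finite union of sets $\{h_1>0,\dots,h_s>0\}$. For each of these sets, introduce new variables $\sigma_1,\dots,\sigma_s\in[0,1]$ and the inequalities
$$-\sigma_jh_j\ge0\quad(1\le j\le s),\qquad b_i-\langle a_i,x\rangle+R\sum_j\sigma_j\ge0 .$$
If some $h_j\le0$, they are satisfied by taking that $\sigma_j$ equal to $1$ and the others equal to $0$. If all $h_j>0$, they are solvable exactly when $\langle\psi_i,x\rangle\le1$.

Apply Lemma 3.2 with $\lambda=(\varepsilon,\delta)$. It gives one polytope $T$ and operators $F_\lambda$ whose solution sets are
$$Q(\varepsilon,\delta)=\{x\in\Pi:\ \langle\psi_i(u,\varepsilon),x\rangle\le1\ \text{ whenever }u\in I\text{ and }(u,\varepsilon,\delta)\in U_i\}.$$
For $\delta>0$, this set contains $(1+\delta)^{-1}C$.

Let $\delta_n=1/n$, and choose a finite $\delta_n$-net in $\operatorname{ext}C^\circ$. By (4.1), there is $\varepsilon_n\in(0,1/n)$ such that each point of the net is within $\delta_n$ of a point $\psi_i(u,\varepsilon_n)$ with $u\in I$ and $\|\psi_i(u,\varepsilon_n)\|<1+\delta_n$. Put $c=2\max_{x\in A}|x|$. Then $\langle a,x\rangle\le1+c\delta_n$ for all $a\in\operatorname{ext}C^\circ$ and $x\in Q(\varepsilon_n,\delta_n)$. Hence
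$$(1+\delta_n)^{-1}C\subset Q(\varepsilon_n,\delta_n)\subset(1+c\delta_n)C .$$
Finally, $F_{(\varepsilon_n,\delta_n)}\to F_{(0,0)}$. This proves (ii). □

We call a body satisfying Theorem 4.2 a *limit body*. The geometric conditions in both theorems are affinely invariant. The bodies below are understood to be scaled and translated into $\operatorname{int}A$.

**Corollary 4.3.** *If $d=2$, every limit body is the solution set of a stable polyhedral problem. If $d\ge3$, then*
$$B=\{x:(x_1^2+\dots+x_{d-1}^2)^2+x_d^4\le1\}$$
*is a limit body, but it is not the solution set of a polyhedral problem of any size.*

*Proof.* For $p=1$, the sets $W_i$ in Definition 2.4 are finite, so the two notions agree.

Let $d\ge3$. The boundary of $B$ is swept out by rotating the $(p-1)$-dimensional set $\partial B\cap\{x_2=0\}$ in the $(x_1,x_2)$-plane. The rational parametrization of the circle shows that it is piecewise uniruled.

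The set $\partial_+B$ has dimension $p$. Suppose that a rational image $\varphi(\mathbb R^p)$ meets it in dimension $p$. Then $\varphi$ satisfies the equation of $\partial B$ on an open set, and hence identically. So $(\varphi_1^2+\dots+\varphi_{d-1}^2,\varphi_d)$ is a rational map into the curve $s^2+z^4=1$. This curve has genus one, so the map is constant by Lüroth's theorem. Then $\dim\varphi(\mathbb R^p)<p$, a contradiction. Theorems 3.6 and 4.2 complete the proof. □

**Corollary 4.4.** *Let $C\subset\operatorname{int}A$ be a convex body whose boundary lies on a real hypersurface $X\subset\mathbb P^d$ of degree $k$ with no complex singular points. Then $C$ is a limit body if and only if $k\le d$. In particular, for even $k$, the unit ball of the $\ell^k$-norm on $\mathbb R^d$ is a limit body if and only if $k\le d$.*

*Proof.* The set $\partial C$ is a connected component of $X(\mathbb R)$. So $C$ is semialgebraic with smooth boundary, and $\partial_+C$ is nonempty and open in $\partial C$.

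If $C$ is a limit body, some $\varphi(W\times\mathbb R)$ meets $X$ in dimension $p$. For a suitable $(p-1)$-dimensional component $V$ of the Zariski closure of $W$, the map $\varphi$ then sends $V\times\mathbb A^1$ dominantly to $X$. Thus $X$ is uniruled and has no nonzero regular $p$-form [13, IV.1]. Its canonical bundle is $\mathcal O_X(k-d-1)$, so $k\le d$.

Conversely, let $k\le d$. Then $X$ is a Fano variety, and hence is rationally connected over $\mathbb C$ [8, 13]. Kollár [14, Theorem 1.4] proved that every real point $x$ of a smooth proper real variety with this property lies on $\gamma(\mathbb P^1(\mathbb R))$ for a real morphism $\gamma:\mathbb P^1\to X$ with $\gamma^*T_X$ ample. We may assume $\gamma(0)=x$.

By ampleness, the space of morphisms is smooth at $\gamma$, with tangent space $H^0(\gamma^*T_X)$ [13, II.1]. This tangent space maps onto the $1$-jets at $0$, because all summands of $\gamma^*T_X$ have positive degree. After a small real deformation with $\gamma(0)=x$ fixed, we may therefore assume $\gamma'(0)\ne0$.

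Choose a $(p-1)$-dimensional smooth semialgebraic family $W$ of real morphisms through $\gamma$ whose values at $0$ move in directions complementary to $\gamma'(0)$. The evaluation map $W\times\mathbb R\to X(\mathbb R)$ is rational in the coefficients and the parameter, and it is a local diffeomorphism at $(\gamma,0)$. By compactness, finitely many such maps cover $\partial C$. Theorem 4.2 applies. □

**Example 4.5.** (The bound on the size cannot be dropped.) Every convex polytope with nonempty interior in $\operatorname{int}A$ is a solution set by Theorem 3.6. So every convex body in $\operatorname{int}A$ is a limit of solution sets if the size may grow. However, $\{x_1^4+x_2^4\le1\}\subset\mathbb R^2$ is not a limit body.

**Example 4.6.** (The dimension matters.) Let $C_0\subset\mathbb R^{d-1}$ be any semialgebraic convex body. Then $\partial_+(C_0\times[0,1])$ is empty, so this cylinder is the solution set of a stable polyhedral problem. This applies in particular to the planar body of Example 4.5.

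**Remark 4.7.** With $e=(1,\dots,1)$, the function used in [4] is
$$g(x)=-\min_{t\in T(x)}\max_{y\in K(x)}\max_i\big(-f_i(t,x,y)\big).$$
Its zeros are exactly the uniform solutions. Hypothesis $(H_g)$ requires that, for each neighborhood $U$ of $0$, the perturbed functions $g_n$ eventually stay below a negative constant on $\tilde K_n\setminus(S(T_n,K_n,f_n)+U)$.

Consider the sequence constructed in Theorem 4.2 for the body $B$ of Corollary 4.3. By Lemma 3.2(ii), the continuous function $g$ of the limit problem is negative on $A$. Also $g_n\to g$ uniformly, so $(H_g)$ holds. The solution sets converge to $B$. The solution set of the limit problem contains $B$, by the first paragraph of the proof of Lemma 3.3, and it cannot equal $B$, by Corollary 4.3. Thus lower convergence fails, and the sufficiency assertion of [4, Theorem 4.9] does not hold with this choice of $g$. None of our proofs uses that assertion.
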